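\documentclass[12pt,reqno]{article}
\usepackage{amsmath,amssymb,latexsym,theorem,enumerate}
\usepackage[margin=2.6cm]{geometry}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sign}{sign}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\proofend}{\hfill\mbox{$\Box$}}
\numberwithin{equation}{section}

\theoremstyle{change} \theorembodyfont{\em}
\newtheorem{Lem}{Lemma.}[section]
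\newtheorem{Thm}[Lem]{Theorem.}
\newtheorem{Pro}[Lem]{Proposition.}
\newtheorem{Cor}[Lem]{Corollary.}
\newtheorem{Def}[Lem]{Definition.}
\theorembodyfont{\rm}
\newtheorem{Ex}[Lem]{Example.}
\newenvironment{proof}{\noindent{\bf Proof.}}{\proofend\medskip}

\begin{document}

\begin{center}
{\bfseries\Large Minimax asymptotic variance of generalized\\[2mm]
$\psi$-estimators in location models}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Barczy and P\'ales showed that, under regularity assumptions, an estimating equation with a unique
point of sign change for every sample can be replaced by a convex minimization problem.
We determine how much efficiency this route can deliver in a location model whose known density $f$
is positive and has finite Fisher information $I(f)$.
The least possible worst-case asymptotic variance is $1/J(f)$, where $J(f)$ is the largest
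information carried by a centered score $\ee^{cu}\chi(u)$ with $c\in\RR$ and $\chi$ increasing.
The lower bound holds for every symmetric Borel estimator whose value on a pooled sample always lies
between its values on the two parts; no smoothness, moment or equivariance condition is placed on
the estimator. An exponentially weighted convex loss attains the bound.
For the Cauchy density, $J(f)/I(f)\approx0.878$.
We also construct densities for which such a weighted loss is fully efficient, while the best convex
loss depending only on the residual has arbitrarily small efficiency.
\end{abstract}

\section{Introduction}

Let $\xi_1,\xi_2,\ldots$ be i.i.d.\ random variables with density $f(\cdot-\vartheta)$, where $f$ is
known and $\vartheta\in\RR$ is to be estimated.
An $M$-estimator in the sense of Huber \cite{Hub} minimizes $\sum_{i=1}^n\varrho(\xi_i,t)$ over $t$,
and a $\psi$-estimator solves the equation $\sum_{i=1}^n\psi(\xi_i,t)=0$.
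The choice $\varrho(x,t)=-\ln f(x-t)$, $\psi=-\partial_2\varrho$ gives the maximum likelihood
estimator. It is asymptotically efficient under classical conditions, but its equation may have
several roots; see Reeds \cite{Ree} for the Cauchy density and Small et al.\ \cite{SWY} for a survey.

Barczy and P\'ales \cite{BPex} introduced generalized $\psi$-estimators, for which this difficulty
never arises, and in \cite{BPmon} they showed that, under regularity assumptions, these estimators
minimize a convex loss. One may hope to extend this passage to convexity to other likelihoods by
asking less of it: the new estimator should have the efficient limit law, but it need not maximize
the likelihood. We show that, for positive densities with finite Fisher information, no likelihood
with several modes can be reached in this way, and we find the exact loss of efficiency.

In what follows, $\NN$, $\ZZ$, $\QQ$ and $\RR$ are the sets of positive integers, integers, rationals
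and reals. The words increasing and decreasing are used in the weak sense.
Null sets and the abbreviation a.e.\ refer to the Lebesgue measure, which is denoted by $|\cdot|$.
The letter $Z$ stands for a standard normal random variable, and $\Phi$ for its distribution function.
We write $P_\vartheta$ for the law with density $f(\cdot-\vartheta)$, and $\PP_\vartheta$,
$\EE_\vartheta$ for probability and expectation when the observations have this law.

\begin{Def}
A function $\psi:\RR^2\to\RR$ has the \emph{property $[T]$} if, for every $n\in\NN$ and
$\bx\in\RR^n$, there is a number $\vartheta_{n,\psi}(\bx)$ such that $\sum_{i=1}^n\psi(x_i,t)$ is
positive for $t<\vartheta_{n,\psi}(\bx)$ and negative for $t>\vartheta_{n,\psi}(\bx)$.
The sequence $(\vartheta_{n,\psi})_{n\in\NN}$ is then called a \emph{generalized $\psi$-estimator}.
\end{Def}

Our starting point is the following case of Barczy and P\'ales \cite[Theorems 2.1 and 2.2]{BPmon}.
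A related result for finite sample spaces is due to Finocchiaro and Frongillo \cite{FF}.

\begin{Thm}\label{Thm_BP}
Let $\varrho:\RR^2\to\RR$ be twice continuously differentiable in its second variable.
Suppose that $\psi:=-\partial_2\varrho$ has the property $[T]$ and that $\vartheta_{1,\psi}$ is
unbounded from above and from below. Then there is a positive continuous function $p$ for which all
the maps $t\mapsto p(t)\psi(x,t)$ are decreasing. Moreover, there is a function $\varrho^*$, convex in
its second variable, such that $\vartheta_{n,\psi}(\bx)$ is the only minimizer of
$t\mapsto\sum_{i=1}^n\varrho^*(x_i,t)$ for all $n\in\NN$ and $\bx\in\RR^n$.
\end{Thm}

We want a lower bound that survives any weakening of the regularity assumptions in this theorem.
We therefore work with a class of estimators that is defined without a function $\psi$.

\begin{Def}
An \emph{internal estimator} is a sequence $M=(M_n)_{n\in\NN}$ of symmetric Borel functions
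$M_n:\RR^n\to\RR$ such that, for all $n,k\in\NN$, $\bx\in\RR^n$ and $\by\in\RR^k$,
\[
 \min\big(M_n(\bx),M_k(\by)\big)\leq M_{n+k}(\bx,\by)\leq\max\big(M_n(\bx),M_k(\by)\big).
\]
\end{Def}

These inequalities say that, for every $t$, the samples with estimate greater than $t$ are closed under
pooling, and so are the samples with estimate at most $t$.
Inside a probability, $M_n$ abbreviates $M_n(\xi_1,\ldots,\xi_n)$.

\begin{Ex}\label{Ex_internal}
If $\psi$ has the property $[T]$ and is Borel in its first variable, then $(\vartheta_{n,\psi})$ is
an internal estimator. The inequalities follow by adding the two sums, and
$\{\vartheta_{n,\psi}<r\}$ is the union of the Borel sets $\{\sum_i\psi(x_i,q)<0\}$ over the
rationals $q<r$.

Next, let $\varrho$ be Borel in its first variable and convex in its second one, with
$\varrho(x,t)\to\infty$ as $|t|\to\infty$. The smallest minimizer of $\sum_i\varrho(x_i,\cdot)$
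exceeds $t$ exactly when the sum of the right derivatives at $t$ is negative.
Hence it is an internal estimator as well.

The sample maximum is internal, but it is not a generalized $\psi$-estimator. Otherwise, for $x<t<y$,
we would have $\psi(x,t)<0$ and $n\psi(x,t)+\psi(y,t)>0$ for all $n\in\NN$.
\proofend
\end{Ex}

By Barczy and P\'ales \cite[Theorem 2.6]{BPax}, under a condition on the range of $M_1$, the
generalized $\psi$-estimators are characterized by symmetry, internality and a third property called
asymptotic idempotency. We shall need neither the third property nor the range condition.

\begin{Def}
A probability density $f$ on $\RR$ is \emph{regular} if it is positive and locally absolutely
continuous, and $s:=-f'/f$ belongs to the Hilbert space $L^2(f)$ with inner product
$\ip{g}{h}:=\int ghf$ and norm $\|\cdot\|$. Its Fisher information is $I(f):=\|s\|^2$.
For $c\in\RR$, let $\cK_c$ be the set of those $\varphi\in L^2(f)$ for which $\ip{\varphi}{1}=0$ and
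$u\mapsto\ee^{-cu}\varphi(u)$ is a.e.\ equal to an increasing function. Put
\[
 I_c(f):=\Big(\sup\big\{\ip{\varphi}{s}:\varphi\in\cK_c,\ \|\varphi\|\leq1\big\}\Big)^2,
 \qquad J(f):=\sup_{c\in\RR}I_c(f).
\]
\end{Def}

For a regular density, $f'$ is integrable, so $\int_u^\infty sf=f(u)$ and $\ip{s}{1}=0$.
Testing with $\sign(\cdot-u_0)$, where $u_0$ is the median of $f$, we get
\begin{equation}\label{chain}
 0<4f(u_0)^2\leq I_0(f)\leq J(f)\leq I(f).
\end{equation}

The closest earlier result known to us is due to Feng et al.\ \cite[Theorem 2]{FKXS}.
They proved that $1/I_0(f)$ is the least asymptotic variance for losses of the form
$\varrho(x,t)=\rho(x-t)$, where $\rho$ is convex and $\rho'\in L^2(f)$; their notation for $I_0$ is
$i^*$. They also treat regression and unknown $f$, which we do not.
Their theorem does not settle our question, because the convex loss in Theorem \ref{Thm_BP} need not
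be a function of $x-t$, even when $\varrho$ is.

Our main result is that, for every regular density $f$ and every bounded, continuous and increasing
function $\ell:[0,\infty)\to[0,\infty)$,
\begin{equation}\label{main}
 \min_{M\ \mathrm{internal}}\ \liminf_{n\to\infty}\ \sup_{\vartheta\in\RR}\
 \EE_\vartheta\,\ell\big(\sqrt n\,|M_n-\vartheta|\big)=\EE\,\ell\big(|Z|/\sqrt{J(f)}\big).
\end{equation}
Section \ref{Sec_scores} shows that, wherever an internal estimator reacts to parameter changes of
order $n^{-1/2}$, it is governed by a centered, square integrable Borel score, and that any two such
scores can be rescaled so as to decrease with the parameter.
In Section \ref{Sec_bound} we average these scores to obtain the lower bound, which holds
approximately on every long interval (Theorem \ref{Thm_lower}). We then show that a convex loss
$\ee^{cx}\rho(x-t)$ attains it and that estimators covered by Theorem \ref{Thm_BP} approach it
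(Theorem \ref{Thm_upper}). After a logarithmic change of variables, the form of these estimators is
familiar from homogeneous quasideviation means, see P\'ales \cite{Pal}; what we add is their
optimality. In Section \ref{Sec_ex} we show that $J(f)/I(f)$ takes every value in $(0,1]$, that
$J(f)=I_0(f)$ if neither tail of $f$ has an exponential moment, and that $J(f)/I_0(f)$ is unbounded.

\section{Internal estimators and their measurable scores}\label{Sec_scores}

In this section, $f$ is a regular density and $M$ is an internal estimator.
We begin by recalling two facts. The location model of a regular density is differentiable in quadratic
mean, see Lehmann and Romano \cite[Section 12.2]{LR}. Hence, by van der Vaart \cite[Theorem 7.2]{Vaa},
for all $t,h\in\RR$,
\begin{equation}\label{LAN}
 \Lambda_n:=\prod_{i=1}^n\frac{f(\xi_i-t-h/\sqrt n)}{f(\xi_i-t)}
 =\exp\Big(h\Delta_n-\frac{h^2}{2}I(f)+o_{\PP_t}(1)\Big),
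\end{equation}
where $\Delta_n:=n^{-1/2}\sum_{i=1}^ns_t(\xi_i)$ and $s_t:=s(\cdot-t)$.
Secondly, by the concentration inequality of Esseen \cite{Ess}, there is an absolute constant $C_0$
such that, for all i.i.d.\ real random variables $Y_1,Y_2,\ldots$, all $n\in\NN$ and $\lambda>0$,
\begin{equation}\label{Esseen}
 \sup_{x\in\RR}\PP(x\leq Y_1+\cdots+Y_n\leq x+\lambda)
 \leq C_0\Big(n\,\EE\min\big(1,(Y_1-Y_2)^2/\lambda^2\big)\Big)^{-1/2}.
\end{equation}

\begin{Def}
We call $M$ \emph{blind} at $t\in\RR$ if, for all $h\in\RR$,
\[
 \PP_{t+h/\sqrt n}(M_n>t)-\PP_t(M_n>t)\to0\qquad\text{as } n\to\infty.
\]
A \emph{score} of $M$ at $t$ is a Borel function $\phi:\RR\to\RR$, not a.e.\ zero, for which there is
a Borel set $X_0$ with null complement such that, for all $n\in\NN$ and $\bx\in X_0^n$,
\[
 \sum_{i=1}^n\phi(x_i)>0\ \Longrightarrow\ M_n(\bx)>t,\qquad\quad
 \sum_{i=1}^n\phi(x_i)<0\ \Longrightarrow\ M_n(\bx)\leq t.
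\]
\end{Def}

Fix $t\in\RR$, and let the observations have the law $P:=P_t$. Given a Borel set $B$ with $P(B)>0$,
form a new sample $\xi_1^B,\xi_2^B,\ldots$ by replacing every observation that falls in $B$ with an
independent draw from $P(\cdot\,|\,B)$. Let $D_n$ and $D_n^B$ be the indicators of the events
$M_n(\xi_1,\ldots,\xi_n)>t$ and $M_n(\xi_1^B,\ldots,\xi_n^B)>t$.

\begin{Lem}\label{Lem_resample}
Suppose that there are Borel sets $B$, with $P(B)$ arbitrarily close to $1$, such that
$\PP_t(D_n\neq D_n^B)\to0$ as $n\to\infty$. Then $M$ is blind at $t$.
In particular, this is so if $D_n$ converges to a constant in $\PP_t$-probability.
\end{Lem}

\begin{proof}
For such a set $B$, put
\[
 s_B:=\Big(s_t-\frac1{P(B)}\int_Bs_t\,\dd P\Big)\one_B,\qquad
 \Delta_n':=\frac1{\sqrt n}\sum_{i=1}^ns_B(\xi_i).
\]
Then $\EE_t(\Delta_n-\Delta_n')^2=\int(s_t-s_B)^2\,\dd P$. This quantity does not depend on $n$, and it
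tends to $0$ as $P(B)\to1$.

Let $g$ be a bounded Lipschitz function. The new sample determines the indices $i$ with $\xi_i\in B$.
Given the new sample, the corresponding $\xi_i$ are i.i.d.\ with law $P(\cdot\,|\,B)$, under which
$s_B$ is centered. The proportion of these indices tends to $P(B)$ almost surely. By the central
limit theorem, $\EE_t(g(\Delta_n')\,|\,\xi_1^B,\ldots,\xi_n^B)$ therefore tends to a constant almost
surely, and so $\Cov(D_n^B,g(\Delta_n'))\to0$. By the assumption, we may replace $D_n^B$ by $D_n$ here.
Letting $P(B)\to1$ and using the Lipschitz property, we obtain $\Cov(D_n,g(\Delta_n))\to0$.

Apply this to $g(z):=\min(K,\exp(hz-h^2I(f)/2))$, where $K>0$. By \eqref{LAN},
$\min(K,\Lambda_n)-g(\Delta_n)\to0$ in $L^1$. Since $\EE_t\Lambda_n=1$, it follows that
\[
 \limsup_{n\to\infty}|\Cov(D_n,\Lambda_n)|
 \leq\lim_{n\to\infty}\EE_t\big(\Lambda_n-\min(K,\Lambda_n)\big)
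 =1-\EE\,g\big(\sqrt{I(f)}\,Z\big).
\]
The right hand side tends to $0$ as $K\to\infty$, and
$\Cov(D_n,\Lambda_n)=\PP_{t+h/\sqrt n}(M_n>t)-\PP_t(M_n>t)$.
For the last assertion, take $B=\RR$.
\end{proof}

The next theorem plays the role of the measurability theorem of Barczy and P\'ales
\cite[Theorem 3.3]{BPmon}. From its proof we borrow the use of samples made of copies of two points,
and from \cite{BPax} the idea of separating two semigroups of samples.
Here the separation has to be done in an ordered vector space that may be non-Archimedean.

\begin{Thm}\label{Thm_score}
If $M$ is not blind at $t$, then
\begin{enumerate}[(i)]\itemsep=-2pt
\item $M$ has a score at $t$;
\item every score $\phi$ of $M$ at $t$ satisfies $\int\phi^2\,\dd P_t<\infty$ and
      $\int\phi\,\dd P_t=0$.
\end{enumerate}
\end{Thm}

\begin{proof}
(i) Let $V$ be the vector space over $\QQ$ with a basis of symbols $[x]$, $x\in\RR$.
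Let $V_+$ consist of the positive rational multiples of the sums $[x_1]+\cdots+[x_n]$ with
$M_n(\bx)>t$, and define $V_-$ in the same way using the samples with $M_n(\bx)\leq t$.
By symmetry and internality, $V_+$ and $V_-$ are disjoint and closed under addition.
Thus $V_+\cup(-V_-)\cup(V_+-V_-)$ does not contain $0$, and it is closed under addition and under
multiplication by positive rationals. By Zorn's lemma, it lies in a maximal set with these three
properties. By maximality, that set contains $v$ or $-v$ for every $v\neq0$. It is therefore the set of
positive elements of a total order $\succ$ on the vector space $V$, and
\begin{equation}\label{order}
 M_n(\bx)>t\iff[x_1]+\cdots+[x_n]\succ0.
\end{equation}
For $v\in V$, write $|v|:=\max(v,-v)$. For $z\in\RR$, let $W_z$ be the subspace of those $v\in V$ for
which $|v|\preceq k|[z]|$ with some $k\in\NN$.

Put $X_+:=\{M_1>t\}$ and $X_-:=\{M_1\leq t\}$. Neither set is null, since otherwise $D_n$ would be
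almost surely constant, contrary to Lemma \ref{Lem_resample}. For $x\in X_+$ and $y\in X_-$, define
\[
 r(x,y):=\sup\{q\in\QQ:q\geq0,\ [x]+q[y]\succ0\}\in[0,\infty].
\]
For $q=l/k$, the condition means that the estimate based on $k$ copies of $x$ and $l$ copies of $y$
exceeds $t$. Hence $r$ is a Borel function.
Say that $z'$ \emph{dominates} $z$ if $[z]$ and $[z']$ have opposite signs and $[z']\notin W_z$.
So $x$ dominates $y$ exactly when $r(x,y)=\infty$, and $y$ dominates $x$ exactly when $r(x,y)=0$.
Let $N(z)$ be the Borel set of points dominating $z$. The function $\nu(z):=P(N(z))$ is Borel by
Fubini's theorem.

We claim that $X_-\cap\{\nu=0\}$ is not null. Assume the contrary, and let $\beta$ be the essential
infimum of $\nu$ on $X_-$.

Suppose first that $\beta>0$. With probability at least $1-n(1-\beta)^{n-1}$, every observation in
$X_-$ is dominated by another observation. On this event $\sum_i[\xi_i]\succ0$: if there are negative
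terms at all, then some positive term exceeds $n$ times the largest of their absolute values.
Thus $D_n\to1$ in probability, and $M$ is blind at $t$, a contradiction.

Suppose now that $\beta=0$. There are points $y_*\in X_-$ for which $\delta:=\nu(y_*)$ is positive and
arbitrarily small. Consider the disjoint sets
\[
 H:=N(y_*),\qquad B:=(X_+\setminus H)\cup(X_-\cap\{\nu>\delta\}).
\]
Since $\nu>0$ a.e.\ on $X_-$, we have $P(B)\to1$ as $\delta\to0$. Moreover, $[z]\in W:=W_{y_*}$ for
all $z\in B$. This is clear for $z\in X_+\setminus H$. If $z\in X_-$ and $\nu(z)>\delta$, then there is
an $x\in N(z)\setminus H$, and $|[z]|\prec[x]\in W$.
Consequently, $\Sigma:=\sum_i[\xi_i]$ and $\Sigma^B:=\sum_i[\xi_i^B]$ differ by an element of $W$.
If $D_n\neq D_n^B$, then they have opposite signs, so $|\Sigma|\preceq|\Sigma-\Sigma^B|$ and
$\Sigma\in W$.

Up to their order, the two samples can be generated as follows. Draw the number $m$ of observations in
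$B\cup H$ and the values of the other $n-m$ observations. Independently, draw one i.i.d.\ sequence from
$P(\cdot\,|\,H)$ and two from $P(\cdot\,|\,B)$. Finally, draw a binomial number $\kappa$ with parameters
$m$ and $\delta/(\delta+P(B))$. Complete each sample with the first $\kappa$ terms of the sequence in
$H$ and the first $m-\kappa$ terms of its own sequence in $B$.
A nonempty sum of elements $[x]$ with $x\in H$ never lies in $W$. Hence, given everything except
$\kappa$, at most one value of $\kappa$ leads to $\Sigma\in W$.
The conditional probability of $D_n\neq D_n^B$ is thus at most the largest atom of the binomial law.
Since $m\to\infty$ in probability, we get $\PP_t(D_n\neq D_n^B)\to0$, and Lemma \ref{Lem_resample}
again gives a contradiction. The claim follows. Reversing the order, we see that $X_+\cap\{\nu=0\}$ is
not null either.

By Fubini's theorem, $0<r<\infty$ a.e.\ on the product of these two sets.
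Choose $x_0\in X_+\cap\{\nu=0\}$ such that $0<r(x_0,y)<\infty$ for a.e.\ $y\in X_-\cap\{\nu=0\}$, and
let $y_0$ be one of these points $y$. The set $X_0:=\RR\setminus(N(x_0)\cup N(y_0))$ has null
complement, and $[z]\in W_{x_0}=W_{y_0}$ for all $z\in X_0$. On $W_{x_0}$, the map
$\pi(v):=\sup\{q\in\QQ:q[x_0]\prec v\}$ is real-valued, additive and increasing.
Put $\phi(z):=\pi([z])$ on $X_0$ and $\phi:=0$ elsewhere. Then, with $1/\infty:=0$,
\[
 \phi(y)=-\frac1{r(x_0,y)}\quad(y\in X_0\cap X_-),\qquad
 \phi(x)=\frac{r(x,y_0)}{r(x_0,y_0)}\quad(x\in X_0\cap X_+).
\]
Hence $\phi$ is Borel and not a.e.\ zero. By \eqref{order}, it is a score of $M$ at $t$.

(ii) Suppose that $\int\phi^2\,\dd P=\infty$. Take $B:=\{|\phi|\leq K\}$ with $K$ large, and let $S_n$
and $S_n^B$ be the sums of $\phi$ over the two samples. Their difference is centered and has variance
at most $4K^2n$. Almost surely, $D_n\neq D_n^B$ implies $S_nS_n^B\leq0$ and hence
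$|S_n|\leq|S_n-S_n^B|$. Thus, for all $R>0$,
\[
 \PP_t(D_n\neq D_n^B)\leq\PP_t(|S_n|\leq R\sqrt n)+4K^2/R^2.
\]
Since $\phi(\xi_1)-\phi(\xi_2)$ has infinite second moment, \eqref{Esseen} with $\lambda=2R\sqrt n$
shows that the first term on the right tends to $0$. As $R$ is arbitrary, Lemma \ref{Lem_resample} makes
$M$ blind at $t$. So $\phi$ is square integrable. If its mean were not zero, then $D_n$ would converge to
a constant by the law of large numbers, which is impossible for the same reason.
\end{proof}

Define the \emph{slope} of $M$ at $t$ by $\sigma_M(t):=0$ if $M$ is blind at $t$, and otherwise by
\[
 \sigma_M(t):=\int\phi s_t\,\dd P_t\Big/\Big(\int\phi^2\,\dd P_t\Big)^{1/2},
\]
where $\phi$ is a score at $t$. We pass from tests to estimators by a shift of the parameter, a device
that goes back to Bahadur \cite{Bah}.

\begin{Cor}\label{Cor_slope}
The function $\sigma_M$ does not depend on the choice of the scores, and it is Borel.
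For all bounded Borel sets $A\subset\RR$ and all $a>0$,
\[
 \liminf_{n\to\infty}\int_A\PP_\vartheta\big(\sqrt n\,|M_n-\vartheta|\geq a\big)\,\dd\vartheta
 \geq\int_A2\Phi(-a\sigma_M(t))\,\dd t.
\]
\end{Cor}

\begin{proof}
If $\phi$ has mean $0$ and variance $1$ under $P_t$, then \eqref{LAN} and Le Cam's third lemma
\cite[Example 6.7]{Vaa} give
\begin{equation}\label{third}
 \frac1{\sqrt n}\sum_{i=1}^n\phi(\xi_i)\to\cN\Big(h\int\phi s_t\,\dd P_t,\,1\Big)
 \quad\text{in distribution under }\PP_{t+h/\sqrt n}.
\end{equation}
Put $a_n:=a/\sqrt n$. By \eqref{third} if $M$ is not blind at $t$, and by definition if it is,
\[
 R_n(t):=\PP_{t+a_n}(M_n\leq t)+\PP_{t-a_n}(M_n>t)\to2\Phi(-a\sigma_M(t)).
\]
The functions $R_n$ are Borel, which proves the first two assertions. Further,
\[
 \int_A\PP_\vartheta(|M_n-\vartheta|\geq a_n)\,\dd\vartheta
 \geq\int_{A-a_n}\PP_{t+a_n}(M_n\leq t)\,\dd t+\int_{A+a_n}\PP_{t-a_n}(M_n>t)\,\dd t.
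\]
Translation is continuous in $L^1(\RR)$, so the right hand side is $\int_AR_n(t)\,\dd t+o(1)$.
It remains to apply dominated convergence.
\end{proof}

Next we give a two-point form of the monotone representation in Theorem \ref{Thm_BP}, which needs no
differentiability. It is in essence the signed-ratio condition of Quah and Strulovici \cite{QS}.

\begin{Lem}\label{Lem_mon}
Suppose that $M$ is blind at neither of the points $t<t'$, and let $\phi$ and $\tilde\phi$ be scores at
$t$ and $t'$. Then $p\tilde\phi\leq\phi$ a.e.\ for some $p>0$.
\end{Lem}

\begin{proof}
Let $X_0$ be a set that serves for both scores. No sample from $X_0$ satisfies
$\sum_i\phi(x_i)<0<\sum_i\tilde\phi(x_i)$, since this would give $t'<M_n(\bx)\leq t$.
By rational approximation of the coefficients, the convex cone generated by the vectors
$(\phi(x),\tilde\phi(x))$, $x\in X_0$, misses the open quadrant $(-\infty,0)\times(0,\infty)$.
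A separating line yields $\alpha,\beta\geq0$, not both zero, with $\beta\tilde\phi\leq\alpha\phi$ on $X_0$.
Both scores take both signs on $X_0$ by part (ii) of Theorem \ref{Thm_score}, so $\alpha,\beta>0$.
\end{proof}

\section{The information bound and its attainment}\label{Sec_bound}

Let $f$ be a regular density. For $\gamma>0$, consider the closed convex cone
\[
 \cC_\gamma:=\big\{\varphi\in L^2(f):\ip{\varphi}{1}=0,\ \ip{\varphi}{s}\geq\gamma\|\varphi\|\big\}.
\]
We will average translated scores, in the spirit of the Hunt--Stein theorem
\cite[Chapter 8]{LR}. The sizes of the scores are dictated by Lemma \ref{Lem_mon}, so they cannot be
normalized separately. The next lemma shows that these sizes change at most exponentially fast.
Their growth rate will become the parameter $c$.

\begin{Lem}\label{Lem_growth}
For every $\gamma>0$, there exist $\Gamma>0$ and $\delta\in\{2^{-j}:j\in\NN\}$ with the following
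property. If $\varphi,\tilde\varphi\in\cC_\gamma\setminus\{0\}$, $0\leq a\leq\delta$ and
$\tilde\varphi\leq\varphi(\cdot+a)$ a.e., then
\[
 \big|\ln\ip{\tilde\varphi}{s}-\ln\ip{\varphi}{s}\big|\leq\Gamma\delta.
\]
\end{Lem}

\begin{proof}
Choose $K>0$ with $\|s\one_{\{|s|>K\}}\|\leq\gamma/2$, and put $b:=\gamma/(8K)$.
If $g\in\cC_\gamma$ and $\|g\|=1$, then $\gamma\leq K\int|g|f+\gamma/2$. As $g$ is centered, its positive
and negative parts satisfy
\[
 2b\leq\int g^\pm f\leq b+P_0(\pm g>b)^{1/2}.
\]
Hence $P_0(g>b)\geq b^2$ and $P_0(g<-b)\geq b^2$.
Choose $\delta$ so small that $|P_0(E+a)-P_0(E)|\leq b^2/2$ for all Borel sets $E$ and all $|a|\leq\delta$.

With $E:=\{\tilde\varphi>b\|\tilde\varphi\|\}$, we have $\varphi>b\|\tilde\varphi\|$ a.e.\ on $E+a$, so
$\|\varphi\|^2\geq b^4\|\tilde\varphi\|^2/2$.
With $E:=\{\varphi<-b\|\varphi\|\}$, we have $\tilde\varphi<-b\|\varphi\|$ a.e.\ on $E-a$, so
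$\|\tilde\varphi\|^2\geq b^4\|\varphi\|^2/2$.
The assertion follows, since $\gamma\|g\|\leq\ip{g}{s}\leq\|s\|\|g\|$ on $\cC_\gamma$.
\end{proof}

\begin{Pro}\label{Pro_average}
Let $\gamma>0$ and $G_m:=2^{-m}\ZZ\cap[-m^4,m^4]$. Suppose that, for every $m\in\NN$, there is a family
$(\varphi_t)_{t\in G_m}$ in $\cC_\gamma\setminus\{0\}$, possibly depending on $m$, such that
\begin{equation}\label{family}
 \varphi_{t+a}\leq\varphi_t(\cdot+a)\ \text{ a.e.}\qquad\text{whenever } a>0 \text{ and } t,t+a\in G_m.
\end{equation}
Then $J(f)\geq\gamma^2$.
\end{Pro}

\begin{proof}
Take $\Gamma$ and $\delta$ from Lemma \ref{Lem_growth}, and let $m\geq2$ satisfy $2^{-m}\leq\delta$.
Put $w(t):=\ip{\varphi_t}{s}$. Repeated use of the lemma gives
\begin{equation}\label{growth}
 |\ln w(t)-\ln w(t')|\leq\Gamma(1+|t-t'|),\qquad t,t'\in G_m.
\end{equation}
Let $\tau$ maximize $\ln w(t)-4\Gamma t^2/m^4$ over $G_m$. Comparison with $t=0$ yields
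$4\tau^2/m^4\leq1+|\tau|$, so $|\tau|\leq m^4/2$. Hence $c_m:=8\Gamma\tau/m^4$ satisfies
$|c_m|\leq4\Gamma$, and we may define
\[
 g_r:=\frac{\ee^{-c_mr}}{w(\tau)}\,\varphi_{\tau+r}\in\cC_\gamma,\qquad r\in2^{-m}\ZZ,\ |r|\leq2m^2.
\]
The choice of $\tau$ gives $\ip{g_r}{s}\leq\exp(4\Gamma r^2/m^4)$. Together with \eqref{growth}, this
shows that
\begin{equation}\label{gr}
 \|g_r\|\leq\ee^{16\Gamma}/\gamma\quad\text{for all } r,\qquad
 \ip{g_r}{s}\geq\ee^{-6\Gamma}\quad\text{for } 0\leq r\leq1.
\end{equation}
Let $k(r):=\ee^{-|r|/m}$ for $|r|\leq m^2$ and $k(r):=0$ otherwise, and put
\[
 Q_m:=\sum_rk(r)\ip{g_r}{s}\geq2^m\ee^{-6\Gamma-1},\qquad
 \bar\varphi_m:=\frac1{Q_m}\sum_rk(r)g_r.
\]
Then $\bar\varphi_m\in\cC_\gamma$ and $\ip{\bar\varphi_m}{s}=1$, so $\|\bar\varphi_m\|\leq1/\gamma$.

Fix a dyadic rational $a\in(0,1]$, and let $m$ be so large that $a\in2^{-m}\ZZ$.
By \eqref{family}, we have $\ee^{-c_ma}g_r(\cdot+a)\geq g_{r+a}$ a.e.\ for $|r|\leq m^2$. Therefore
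\begin{equation}\label{almost}
 \ee^{-c_ma}\bar\varphi_m(\cdot+a)\geq\bar\varphi_m+E_m\ \text{ a.e.},\qquad
 E_m:=\frac1{Q_m}\sum_r\big(k(r-a)-k(r)\big)g_r.
\end{equation}
If $k(r-a)$ and $k(r)$ are both positive, then $|k(r-a)-k(r)|\leq(\ee^{1/m}-1)k(r)$.
There are at most $2^{m+1}$ values of $r$ for which exactly one of them is positive, and that one is then
at most $\ee^{1-m}$. Using $\gamma\|g_r\|\leq\ip{g_r}{s}$ for the terms of the first kind and \eqref{gr}
for those of the second kind, we get
\[
 \gamma\|E_m\|\leq(\ee^{1/m}-1)+2\ee^{22\Gamma+2-m}\to0.
\]

Along a subsequence, $c_m\to c\in\RR$ and $\bar\varphi_m\to\varphi$ weakly in $L^2(f)$.
Then $\varphi\in\cC_\gamma$ and $\ip{\varphi}{s}=1$. Since $f$ is positive and continuous, weak
convergence in $L^2(f)$ implies convergence in the sense of distributions. Thus \eqref{almost} shows that
$\chi(u):=\ee^{-cu}\varphi(u)$ satisfies $\chi(\cdot+a)\geq\chi$ a.e.\ for all dyadic $a\in(0,1]$.
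The distributional derivative of $\chi$ is therefore nonnegative, so $\chi$ is a.e.\ equal to an
increasing function. Hence $\varphi\in\cK_c$ and $I_c(f)\geq\gamma^2$.
\end{proof}

\begin{Thm}\label{Thm_lower}
Let $f$ be a regular density and $\gamma>\sqrt{J(f)}$. There is an $L>0$, depending only on $f$ and
$\gamma$, such that the following hold for every internal estimator $M$ and every interval $\Theta$ of
length $L$.
\begin{enumerate}[(i)]
\item For every continuous increasing function $\ell:[0,\infty)\to[0,\infty)$,
\[
 \liminf_{n\to\infty}\ \sup_{\vartheta\in\Theta}\
 \EE_\vartheta\,\ell\big(\sqrt n\,|M_n-\vartheta|\big)\geq\EE\,\ell(|Z|/\gamma).
\]
\item If $\sqrt n(M_n-\vartheta)\to\cN(0,v(\vartheta))$ in distribution under $\PP_\vartheta$ for all
$\vartheta\in\Theta$, then $v\geq1/\gamma^2$ on a subset of $\Theta$ of positive measure.
\end{enumerate}
In particular, if the convergence in (ii) holds for all $\vartheta\in\RR$, then
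$\sup_{\vartheta\in\RR}v(\vartheta)\geq1/J(f)$.
\end{Thm}

\begin{proof}
By Proposition \ref{Pro_average}, there is an $m\in\NN$ for which no family in
$\cC_\gamma\setminus\{0\}$ satisfies \eqref{family}. Put $L:=2m^4+1$ and
$A:=\{t\in\Theta:\sigma_M(t)<\gamma\}$.

Assume that $A$ is null. Since $G_m$ is finite, there is a $t_0$ with
$t_0+G_m\subset\Theta\setminus A$. At these points $M$ is not blind. Applying Lemma \ref{Lem_mon} to
consecutive points, we can choose scores $\phi_t$ at $t_0+t$, $t\in G_m$, such that
$\phi_{t'}\leq\phi_t$ a.e.\ whenever $t<t'$. The functions $\varphi_t(u):=\phi_t(t_0+t+u)$ belong to
$\cC_\gamma\setminus\{0\}$, and
\[
 \varphi_{t+a}(u)=\phi_{t+a}(t_0+t+a+u)\leq\phi_t(t_0+t+a+u)=\varphi_t(u+a)\quad\text{for a.e. } u.
\]
This contradicts the choice of $m$. So $|A|>0$, and Corollary \ref{Cor_slope} gives
\begin{equation}\label{tail}
 \liminf_{n\to\infty}\frac1{|A|}\int_A\PP_\vartheta\big(\sqrt n\,|M_n-\vartheta|\geq a\big)\,\dd\vartheta
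 \geq\PP(|Z|/\gamma\geq a),\qquad a>0.
\end{equation}
Integrating \eqref{tail} with respect to $\dd\ell(a)$ and using Fatou's lemma, we obtain (i).
If $v<1/\gamma^2$ held a.e.\ on $A$, then dominated convergence would contradict \eqref{tail}. This proves
(ii). For the last assertion, let $\gamma\downarrow\sqrt{J(f)}$.
\end{proof}

\begin{Thm}\label{Thm_upper}
Let $f$ be a regular density.
\begin{enumerate}[(i)]
\item There exist $c\in\RR$ and $\varphi\in\cK_c$ with $\|\varphi\|=1$ and $\ip{\varphi}{s}=\sqrt{J(f)}$.
The function $\rho(u):=\int_0^u\ee^{-cz}\varphi(z)\,\dd z$ is convex, and the smallest minimizer
$M_n(\bx)$ of
\begin{equation}\label{loss}
 \RR\ni t\mapsto\sum_{i=1}^n\ee^{cx_i}\rho(x_i-t)
\end{equation}
defines a translation equivariant internal estimator. For all $\vartheta\in\RR$, it satisfies
$\sqrt n(M_n-\vartheta)\to\cN(0,1/J(f))$ in distribution under $\PP_\vartheta$.
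\item There are infinitely differentiable functions $\varrho$ satisfying the assumptions of
Theorem \ref{Thm_BP} whose estimators are translation equivariant and asymptotically normal, with
variance arbitrarily close to $1/J(f)$.
\end{enumerate}
\end{Thm}

\begin{proof}
(i) Choose unit vectors $\varphi_j\in\cK_{c_j}$ with $\ip{\varphi_j}{s}\to\sqrt{J(f)}$. We may assume that
they lie in $\cC_\gamma$ with $\gamma:=\sqrt{J(f)}/2$. For all $a>0$, we have
$\ee^{c_ja}\varphi_j\leq\varphi_j(\cdot+a)$ a.e., so Lemma \ref{Lem_growth} with $a=\delta$ gives
$|c_j|\leq\Gamma$. Along a subsequence, $c_j\to c$ and $\varphi_j\to\varphi$ weakly.
As at the end of the proof of Proposition \ref{Pro_average}, $\varphi\in\cK_c$.
Further, $\ip{\varphi}{s}=\sqrt{J(f)}$ and $\|\varphi\|\leq1$, and the definition of $J(f)$ forces
$\|\varphi\|=1$.

Modify $\varphi$ on a null set so that $\chi(u):=\ee^{-cu}\varphi(u)$ is increasing and left continuous.
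As $\varphi$ is centered and nonzero, $\chi$ takes both signs. Hence $\rho$ is convex and tends to
$\infty$ at $\pm\infty$, and $M$ is an internal estimator by Example \ref{Ex_internal}.
The right derivative of \eqref{loss} equals $-\ee^{ct}\sum_i\varphi(x_i-t)$, so
\begin{equation}\label{rule}
 M_n(\bx)>t\iff\sum_{i=1}^n\varphi(x_i-t)>0.
\end{equation}
This shows that $M$ is translation equivariant. By \eqref{third}, for all $a\in\RR$,
\[
 \PP_\vartheta\big(\sqrt n(M_n-\vartheta)>a\big)
 =\PP_{-a/\sqrt n}\Big(\sum_{i=1}^n\varphi(\xi_i)>0\Big)\to\Phi\big(-a\sqrt{J(f)}\big).
\]

(ii) Outside a compact set, $|\chi|$ is bounded away from zero. Hence the measure
$\mu(\dd u):=\ee^{2cu}f(u)\,\dd u$ is finite, and $\chi\in L^2(\mu)$.
By truncating $\chi$, mollifying it and adding a small positive multiple of $\arctan$, we obtain bounded,
smooth, strictly increasing functions $\chi_j\to\chi$ in $L^2(\mu)$.
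After subtracting constants that tend to $0$ from the $\chi_j$, we may assume that
$\tilde\varphi_j(u):=\ee^{cu}\chi_j(u)$ is centered. Put $\varrho(x,t):=\int_0^{x-t}\tilde\varphi_j(u)\,\dd u$.
Then $\psi(x,t)=\tilde\varphi_j(x-t)$, and
$\ee^{ct}\sum_i\psi(x_i,t)=\sum_i\ee^{cx_i}\chi_j(x_i-t)$ is continuous and strictly decreasing in $t$ and
takes both signs. So $\psi$ has the property $[T]$, and $\vartheta_{1,\psi}(x)-x$ is constant.
Moreover, \eqref{rule} holds for $\vartheta_{n,\psi}$ and $\tilde\varphi_j$. As in (i), the asymptotic
variance is $\|\tilde\varphi_j\|^2/\ip{\tilde\varphi_j}{s}^2$, which tends to $1/J(f)$.
\end{proof}

Theorems \ref{Thm_lower} and \ref{Thm_upper} together prove \eqref{main}. They also identify the regular
location models in which nothing is lost.

\begin{Cor}\label{Cor_efficient}
For a regular density $f$, the following are equivalent:
\begin{enumerate}[(i)]\itemsep=-2pt
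\item some internal estimator satisfies $\sqrt n(M_n-\vartheta)\to\cN(0,1/I(f))$ in distribution under
      $\PP_\vartheta$ for all $\vartheta\in\RR$;
\item $J(f)=I(f)$;
\item for some $c\in\RR$, the function $\ee^{-cu}s(u)$ is a.e.\ equal to an increasing function.
\end{enumerate}
In this case, for every sample, the likelihood is increasing to the left of the estimator in part (i) of
Theorem \ref{Thm_upper} and decreasing to the right of it.
\end{Cor}

\begin{proof}
The equivalence of (i) and (ii) follows from the two theorems. If (iii) holds, then $s\in\cK_c$, which
gives (ii). If (ii) holds, then the function $\varphi$ in Theorem \ref{Thm_upper} equals $s/\|s\|$ by the
equality case of the Cauchy--Schwarz inequality, which gives (iii).
The log-likelihood is locally absolutely continuous with derivative $\sum_is(x_i-t)$ a.e., so the last
assertion follows from \eqref{rule}.
\end{proof}

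\section{Evaluation of the bound}\label{Sec_ex}

We first collect three tools for computing $J(f)$. The second one reduces $I_c(f)$ to a weighted isotonic
regression and a convex problem in one variable.

\begin{Pro}\label{Pro_tools}
Let $f$ be a regular density and $c\in\RR$.
\begin{enumerate}[(i)]
\item If $\int\ee^{2cu}f(u)\,\dd u=\infty$, then $I_c(f)=0$. If this happens for all $c\neq0$, then
      $J(f)=I_0(f)$.
\item If this integral is finite, then $I_c(f)=\min_{\lambda\in\RR}\|\Pi_c(s+\lambda)\|^2$, where $\Pi_c$ is
      the projection of $L^2(f)$ onto its closed convex cone of functions $\ee^{cu}\chi(u)$ with $\chi$
      increasing.
\item If $b\in L^2(f)$, $\ip{b}{1}=0$ and $\int_u^\infty bf\geq f(u)$ for all $u\in\RR$, then
      $I_0(f)\leq\|b\|^2$.
\end{enumerate}
\end{Pro}

\begin{proof}
(i) If $\ee^{cu}\chi(u)$ is a nonzero element of $\cK_c$ with $\chi$ increasing, then $\chi$ takes both
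signs. So $|\chi|$ is bounded away from zero outside a compact set, and the integral is finite.

(ii) For $\varphi\in\cK_c$ with $\|\varphi\|\leq1$, we have
$\ip{\varphi}{s}=\ip{\varphi}{s+\lambda}\leq\|\Pi_c(s+\lambda)\|$ for all $\lambda$.
The function $\lambda\mapsto\|\Pi_c(s+\lambda)\|^2$ is the squared distance of $s+\lambda$ from the polar
cone, so it is convex with derivative $2\ip{\Pi_c(s+\lambda)}{1}$. It tends to $\infty$ as
$|\lambda|\to\infty$, because the cone contains $\pm\ee^{cu}$. At a minimum point,
$\varphi:=\Pi_c(s+\lambda)$ is centered. Hence $\varphi\in\cK_c$ and $\ip{\varphi}{s}=\|\varphi\|^2$, which
gives the reverse inequality.

(iii) If $\varphi\in\cK_0$ is increasing, then each set $\{\varphi>z\}$ is empty, the whole line or a right
half-line. Since $b-s$ is centered, Fubini's theorem gives
\[
 \ip{\varphi}{b-s}=\int_\RR\Big(\int_{\{\varphi>z\}}(b-s)f\Big)\dd z\geq0.
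\]
Thus $\ip{\varphi}{s}\leq\|\varphi\|\|b\|$.
\end{proof}

\begin{Ex}\label{Ex_Cauchy}
Let $f(u):=1/(\pi(1+u^2))$, so that $I(f)=1/2$. By part (i) of Proposition \ref{Pro_tools}, we have
$J(f)=I_0(f)$, and Feng et al.\ \cite[Example 11]{FKXS} computed that $I_0(f)/I(f)\approx0.878$.
So the minimax asymptotic variance of internal estimators is approximately $2.28$, whereas the Fisher
bound is $2$.

The conclusion of Theorem \ref{Thm_lower} can fail on short intervals. Consider
\[
 \psi(x,t):=\frac{2x-t}{1+x^2},\qquad
 \vartheta_{n,\psi}(\bx)=\frac{\sum_{i=1}^n2x_i/(1+x_i^2)}{\sum_{i=1}^n1/(1+x_i^2)}.
\]
Put $Y:=(\vartheta+2\ii)/(\xi_1+\ii)$, so that $\psi(\xi_1,\vartheta)=\operatorname{Im}Y$.
The Poisson formula for the upper half-plane gives $\EE_\vartheta Y=\EE_\vartheta Y^2=1$.
It follows that $\EE_\vartheta(1+\xi_1^2)^{-1}=2/(\vartheta^2+4)$ and $\EE_\vartheta|Y|^2=2$, so
$\psi(\xi_1,\vartheta)$ has mean $0$ and variance $1/2$. By Slutsky's lemma, the estimator is
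asymptotically normal at every $\vartheta$, with
\[
 v(\vartheta)=(\vartheta^2+4)^2/8.
\]
It is efficient at $0$, and $v<2.26<1/J(f)$ on $[-1/2,1/2]$. Hence the bound $1/J(f)$ cannot be obtained
from an analysis near a prescribed parameter value.
\proofend
\end{Ex}

\begin{Ex}
For $\alpha>0$, let $f(u):=\frac\alpha2(1+|u|)^{-1-\alpha}$. This symmetrized Pareto density is also among
the examples in \cite{FKXS}. Here $I(f)=\alpha(1+\alpha)^2/(2+\alpha)$.
For $b:=\alpha\sign$, we have $\int_u^\infty bf=\frac\alpha2(1+|u|)^{-\alpha}\geq f(u)$.
By Proposition \ref{Pro_tools} and \eqref{chain}, we get $J(f)=I_0(f)=\alpha^2$, and the sample median
attains the bound. The ratio
\[
 J(f)/I(f)=1-(1+\alpha)^{-2}
\]
takes every value in $(0,1)$.
\proofend
\end{Ex}

In these two examples the optimal $c$ is $0$. The next theorem shows that, in general, the weight
$\ee^{cx}$ in \eqref{loss} can make an unbounded difference. This happens even for likelihoods to which
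Theorem \ref{Thm_BP} applies directly.

\begin{Thm}\label{Thm_gap}
For every $\eps>0$, there is a real analytic, unimodal, regular density $f$ such that
$\varrho(x,t):=-\ln f(x-t)$ satisfies the assumptions of Theorem \ref{Thm_BP} and
\[
 J(f)=I_1(f)=I(f),\qquad I_0(f)\leq\eps I(f).
\]
\end{Thm}

\begin{proof}
Let $K\geq8$ and $\eta:=\ee^{-K}$. Writing $y:=\ee^u$, define
\[
 h(u):=\frac{\ee^{\eta u-y}}{1+\ee^{K(1-y)}},\qquad Q:=\int_\RR h,\qquad f:=h/Q,
\]
and let $F$ be the distribution function of $f$. We have
\begin{equation}\label{hbounds}
 \frac{\eta\ee^{\eta u}}{2\ee}\leq h(u)\leq\ee^{\eta u-K(1-y)}\quad(u\leq0),\qquad
 h(u)\leq y\ee^{-y}\quad(u\geq0).
\end{equation}
The integrals of $h$ over $(-\infty,-\ln K]$, $[-\ln K,0]$ and $[0,\infty)$ are thus at most $\ee$, $1$ and
$1$. Also, $h(u)\leq\ee^{\eta\min(u,0)}\leq2\ee\int_{-\infty}^uh$ for all $u$. Therefore
\[
 1/(2\ee)\leq Q\leq5,\qquad f\leq2\ee F.
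\]

Differentiation gives
\[
 \ee^{-u}s(u)=1-\frac\eta y-\frac{K}{1+\ee^{K(y-1)}}.
\]
In particular, $|s|\leq1+(K+1)y$, so $f$ is regular by \eqref{hbounds}.
The displayed function increases strictly from $-\infty$ to $1$, and its zero $u_1$ is positive.
Hence $f$ is unimodal with mode $u_1$, and $s\in\cK_1$, which gives $J(f)=I_1(f)=I(f)$.
The assumptions of Theorem \ref{Thm_BP} are verified as in part (ii) of the proof of
Theorem \ref{Thm_upper}.

The condition $1-1/K\leq y\leq1$ describes a $u$-interval of length at least $1/K$, on which $s\leq-K/4$ and
$h\geq1/12$. Thus $I(f)\geq K/960$.

It remains to bound $I_0(f)$ independently of $K$. Let $b_0:=s$ on $(u_1,\infty)$ and
$b_0:=-f(u_1)/F(u_1)$ on $(-\infty,u_1]$. This function is centered, and $\int_u^\infty b_0f=f(u)$ for
$u\geq u_1$. Since $f(u_1)\geq f(0)\geq1/(10\ee)$, for $u\leq u_1$ we have
\[
 \int_u^\infty b_0f=\frac{f(u_1)}{F(u_1)}F(u)\geq\frac{f(u)}{20\ee^2}.
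\]
On $(u_1,\infty)$ we have $0<s\leq y$, so
\[
 \|b_0\|^2\leq4\ee^2+2\ee\int_1^\infty y^2\ee^{-y}\,\dd y=4\ee^2+10.
\]
Part (iii) of Proposition \ref{Pro_tools}, with $b:=20\ee^2b_0$, yields $I_0(f)\leq400\ee^4(4\ee^2+10)$.
Now take $K$ large.
\end{proof}

For these densities, the convex loss \eqref{loss} with $c=1$ is fully efficient. In contrast, every convex loss
$\rho(x-t)$ with $\rho(\pm\infty)=\infty$ has efficiency at most $\eps$, without any integrability
assumption. Indeed, its smallest minimizer has an increasing score at every point. Its slope is
therefore at most $\sqrt{I_0(f)}$ by Theorem \ref{Thm_score}, and Corollary \ref{Cor_slope} applies.

One might expect that the one-sided weight $\ee^{cx}$ is of no use when $f$ is symmetric.
Our last example shows that $J(f)/I_0(f)$ is unbounded among symmetric unimodal densities too.

\begin{Ex}
Let $0<\eps\leq1/4$ and $R:=1/\eps$. Let $h$ be the even continuous function that equals $1$ on $[0,1]$, is
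affine on $[1,1+\eps]$, equals $\eps$ on $[1+\eps,R]$, and equals $\eps\ee^{-4(u-R)}$ for $u\geq R$.
Then $Q:=\int h\leq4$, and $f:=h/Q$ is regular. Since $h(u)\leq4\int_{|u|}^\infty h$ for all $u$, part (iii) of
Proposition \ref{Pro_tools} with $b:=4\sign$ gives $I_0(f)\leq16$.

On the other hand, put
\[
 \varphi(u):=-\ee^{u+1}\one_{\{u\leq-1\}}+\lambda\ee^{u-R}\one_{\{u>R\}},
\]
where $\lambda>0$ is chosen to make $\varphi$ centered. Then $\varphi\in\cK_1$.
From $\int_{-\infty}^{-1}\ee^{u+1}h(u)\,\dd u\leq2\eps$ and $\int_R^\infty\ee^{u-R}h(u)\,\dd u=\eps/3$, we get
$\lambda\leq6$, and hence $\|\varphi\|^2\leq20\eps/Q$. Integration by parts gives
\[
 \ip{\varphi}{s}=f(-1)+\lambda f(R)+\ip{\varphi}{1}\geq1/Q.
\]
Consequently, $J(f)\geq I_1(f)\geq1/(80\eps)$.
\proofend
\end{Ex}

\section{Concluding remarks}

For location models with a known positive density of finite Fisher information, we have found the minimax
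asymptotic variance of internal estimators, namely $1/J(f)$. The same value is the infimum over the Borel
estimators covered by Theorem \ref{Thm_BP}, and it is attained by a convex loss. In this minimax sense, no
efficiency is gained by removing the smoothness assumptions from that theorem, or by admitting internal
estimators that have no function $\psi$ at all. On the other hand, the freedom to use a convex loss that is
not a function of the residual can reduce the variance by an arbitrarily large factor.

The lower bound uses internality at all sample sizes, so it does not cover functions $\psi$ that change with
$n$ or depend on a preliminary estimate. The length $L$ in Theorem \ref{Thm_lower} comes from a compactness
argument, and we have not determined how it grows as $\gamma\downarrow\sqrt{J(f)}$.

\begin{thebibliography}{99}

\bibitem{Bah}
R.~R. Bahadur.
\newblock On Fisher's bound for asymptotic variances.
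\newblock {\em Ann. Math. Statist.}, 35:1545--1552, 1964.

\bibitem{BPax}
M.~Barczy and Zs.~P\'ales.
\newblock Axiomatic characterisation of generalized $\psi$-estimators.
\newblock arXiv:2409.16240, 2024.

\bibitem{BPmon}
M.~Barczy and Zs.~P\'ales.
\newblock Monotone representation and measurability of generalized $\psi$-estimators.
\newblock arXiv:2412.02783, 2024.

\bibitem{BPex}
M.~Barczy and Zs.~P\'ales.
\newblock Existence and uniqueness of weighted generalized $\psi$-estimators.
\newblock {\em Lith. Math. J.}, 65(1):14--49, 2025.

\bibitem{Ess}
C.~G. Esseen.
\newblock On the concentration function of a sum of independent random variables.
\newblock {\em Z. Wahrscheinlichkeitstheorie verw. Gebiete}, 9:290--308, 1968.

\bibitem{FKXS}
O.~Y. Feng, Y.-C. Kao, M.~Xu, and R.~J. Samworth.
\newblock Optimal convex $M$-estimation via score matching.
\newblock arXiv:2403.16688v1, 2024.

\bibitem{FF}
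J.~Finocchiaro and R.~Frongillo.
\newblock Convex elicitation of continuous properties.
\newblock In {\em Advances in Neural Information Processing Systems 31}, 2018.

\bibitem{Hub}
P.~J. Huber.
\newblock Robust estimation of a location parameter.
\newblock {\em Ann. Math. Statist.}, 35:73--101, 1964.

\bibitem{LR}
E.~L. Lehmann and J.~P. Romano.
\newblock {\em Testing Statistical Hypotheses}.
\newblock Springer, New York, third edition, 2005.

\bibitem{Pal}
Zs.~P\'ales.
\newblock On homogeneous quasideviation means.
\newblock {\em Aequationes Math.}, 36:132--152, 1988.

\bibitem{QS}
J.~K.-H. Quah and B.~Strulovici.
\newblock Aggregating the single crossing property.
\newblock {\em Econometrica}, 80(5):2333--2348, 2012.

\bibitem{Ree}
J.~A. Reeds.
\newblock Asymptotic number of roots of Cauchy location likelihood equations.
\newblock {\em Ann. Statist.}, 13(2):775--784, 1985.

\bibitem{SWY}
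C.~G. Small, J.~Wang, and Z.~Yang.
\newblock Eliminating multiple root problems in estimation.
\newblock {\em Statist. Sci.}, 15(4):313--341, 2000.

\bibitem{Vaa}
A.~W. van~der Vaart.
\newblock {\em Asymptotic Statistics}.
\newblock Cambridge University Press, Cambridge, 1998.

\end{thebibliography}

\end{document}
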